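# One Potential Suffices: A Short Proof of the UCB Navigation Guarantee for Workload-Adaptive HNSW Indexes

Claude

*Autonomous unpublished manuscript*

## Abstract

REWEAVE, due to Li, Koudas, and Mittal, adapts a nearest-neighbor search graph to its workload and navigates it by upper confidence bounds (UCB). Its main theorem bounds regret by a graph-mismatch term plus a logarithmic routing term. We give a shorter proof for the same algorithm under the same assumptions. The proof tracks one potential, whose expectation never increases, and bounds the routing errors of every run in terms of it. It needs no Chernoff bound, no optional stopping, and no union bound over observation counts. Nothing beyond Jensen's inequality and elementary calculus is assumed, and all constants are explicit.

## 1 Introduction

Graph indexes such as HNSW [10] answer a nearest-neighbor query by walking along edges that approach it. REWEAVE [8] learns from past queries which edges to keep and which to follow. Its main guarantee [8, Theorem 1] says that learning which edges to follow costs only $O(\log T)$ over $T$ queries.

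The difficulty is that the evidence about an edge is collected adaptively. The number of observations is random, and their means change with the graph and the policy. The proof in [8], like the classical UCB analysis [2], treats each possible number of observations separately. It builds a family of exponential supermartingales, stops them at the $m$th observation, optimizes a tail bound, and takes a union bound over $m$.

We avoid fixing the number of observations. An edge with $n$ observations and accumulated noise $s$ receives the potential

$$
\varphi(s,n)=\frac{\exp(s^2/n)}{n}. \tag{1}
$$

Functions of this shape are known from parameter-free online learning [11, 12] (§4). This one suits UCB for two reasons. A new observation does not increase it in expectation. Moreover, if $\varphi(s,n)\le t$ and $n\le t$, then $|s|/n\le\sqrt{2\log t/n}$, which is exactly the UCB bonus on query $t$.

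Our contributions are:

- A self-contained proof of [8, Theorem 1] from these two facts, with explicit constants (Appendices A and B).
- A derivation, from the same one-step inequality, of the discounted concentration bound for which [8] uses a separate peeling argument (Appendix C). The main proof does not depend on it.

## 2 Background and Problem Formulation

We restate the parts of the model of [8] that the theorem involves.

### 2.1 The walk and its reward

Queries $q_1,q_2,\ldots$ arrive one at a time. Query $q_t$ is searched on a directed graph $G_t$ determined by the earlier history. The fixed upper layers of the index supply the entry node. An edge $(u,v)$ is *improving* if $v$ is strictly closer to the query than $u$. A walk accepts one improving out-edge of its current node at each step. It ends when there is none, or when it has accepted $H$ edges. A *policy* decides which improving edge to accept.

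The reward $\rho(q;G,\pi)$ of policy $\pi$ on graph $G$ is the number of accepted edges that end at one of the $k$ true nearest neighbors of $q$. No node repeats along a walk, so $0\le\rho\le h:=\min\{H,k\}$.

### 2.2 Feedback and UCB ranking

After query $t$, some edges are *evaluated*. Let $I_t(e)$ be the indicator that $e$ is among them, in which case it receives one observation $Y_t(e)$. Every accepted edge is evaluated. This holds in all three feedback regimes of [8], and we place no restriction on which other edges are evaluated.

Let $N_t(e)=\sum_{j\le t}I_j(e)$, and let $\widehat Q_t(e)$ be the mean of these $N_t(e)$ observations. Both statistics are retained when the graph changes. The learner's policy $\pi_t$ accepts an improving edge with the largest index

$$
U_t(e)=\widehat Q_{t-1}(e)+\sqrt{2\log(t\vee2)/N_{t-1}(e)}.
$$

Here $t\vee 2=\max\{t,2\}$, logarithms are natural, and $U_t(e)=+\infty$ if $N_{t-1}(e)=0$.

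### 2.3 Benchmark and regret

The out-neighbors of a node $u$ always come from a fixed finite set $\mathcal U(u)$. Each candidate edge $e$ has a reference value $\theta(e)\in[0,1]$. The benchmark graph $G^\dagger$ keeps the $\min\{M,|\mathcal U(u)|\}$ edges of largest reference value at each node $u$, where $M$ is the degree cap. The benchmark policy $\pi^\dagger$ accepts the improving edge of largest reference value.

Let $V_\circ$ include all nodes at which either policy may choose an edge, and put $K=\sum_{u\in V_\circ}|\mathcal U(u)|$. We write $G_t=G^\dagger$ when the two graphs have the same out-edges on $V_\circ$. Regret and graph mismatch are

$$
\mathrm{Reg}(T)=\sum_{t\le T}\mathbb E\big[\rho(q_t;G^\dagger,\pi^\dagger)-\rho(q_t;G_t,\pi_t)\big],
\qquad
D_T=\sum_{t\le T}\Pr(G_t\ne G^\dagger).
$$

The rewiring rule enters the bound only through $D_T$. Finally, let $E^\dagger$ be the set of edges of $G^\dagger$ with source in $V_\circ$, and put $K^\dagger=|E^\dagger|\le\min\{K,M|V_\circ|\}$.

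## 3 Theoretical Analysis

### 3.1 Conditions on Rewards and Margins

The hypotheses are those of [8, Theorem 1]. Let $\mathcal F_{t-1}$ be the history before query $t$.

**Assumption 1 (Bounded conditional means).** The queries are independent and identically distributed, and all observations lie in $[0,1]$. For some $\kappa\ge0$, the conditional mean

$$
\mu_t(e)=\mathbb E[Y_t(e)\mid\mathcal F_{t-1},\,I_t(e)=1]
$$

satisfies $|\mu_t(e)-\theta(e)|\le\kappa$ whenever $\Pr(I_t(e)=1\mid\mathcal F_{t-1})>0$.

**Assumption 2 (Navigation margin).** There is $\Delta_{\rm nav}\in(2\kappa,1]$ with the following property. In each nonempty set of improving out-edges that can arise on $G^\dagger$, one edge exceeds all the others in reference value by at least $\Delta_{\rm nav}$. Put $g=\Delta_{\rm nav}-2\kappa\in(0,1]$.

Observations may be dependent across queries and across edges. No node has to be visited at any minimum rate.

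### 3.2 The Main Guarantee and Its Proof Structure

**Theorem 1 (UCB navigation).** *Under Assumptions 1 and 2, for every $T\ge1$,*

$$
|\mathrm{Reg}(T)|\le hD_T+hK^\dagger\left[\Big(\frac{8}{g^2}+3\Big)\log T+4\right].
$$

*In particular, $|\mathrm{Reg}(T)|\le HD_T+17HK\log(T\vee2)/g^2$.*

The second bound is [8, Theorem 1] with its constant made explicit.

To describe the proof, define the accumulated noise of an edge and the total potential by

$$
Z_t(e)=\sum_{j\le t:\ I_j(e)=1}\big(Y_j(e)-\mu_j(e)\big),
\qquad
\Phi_t=\sum_{e\in E^\dagger}\varphi\big(Z_t(e),N_t(e)\big).
$$

Here $\varphi$ is given by (1) for $n>0$, and $\varphi(0,0)=3$. Call query $t$ a *routing error* if $G_t=G^\dagger$ but the learner and the benchmark take different paths on $q_t$. Let $J_T$ be the number of routing errors among the first $T$ queries. Appendices A and B prove, respectively,

$$
\mathbb E[\Phi_t]\le3K^\dagger
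\qquad\text{and}\qquad
J_T\le K^\dagger\Big(1+\frac{8\log T}{g^2}\Big)+\sum_{t\le T}\frac{\Phi_{t-1}}{t}.
$$

The second inequality holds run by run. Taking its expectation leaves a harmonic sum, and the theorem follows.

### 3.3 What the Potential Replaces

The table compares our proof with the parts of [8, Appendices A.1 and B.4] that are needed for the theorem.

| Task | Proof in [8] | This proof |
|---|---|---|
| Control one observation | Cites Hoeffding's lemma | One-line bound (2) |
| Accumulate observations | A supermartingale for each real parameter | One potential, with no parameter |
| Handle adaptive sampling | Optional stopping at each count | Not needed |
| Obtain tail bounds | Chernoff optimization for each count, query, and sign | Not needed |
| Return to the actual count | Union bound over counts | Not needed |
| Count queries with poor estimates | Sum of failure probabilities | $\mathbf 1[\Phi_{t-1}>t]\le\Phi_{t-1}/t$ |

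Two deterministic steps are kept from earlier work: comparing two walks at their first difference [8], and charging an error to an edge with few observations [2].

The simplification has a small price. Queries with poor estimates contribute $3K^\dagger(1+\log T)$ errors to our bound, against $O(K)$ in [8]. Since $g\le1$, the main term absorbs this. Our use of $K^\dagger$ and $h$ in place of $K$ and $H$ is bookkeeping that the original proof would also allow.

## 4 Related Work

The model, the theorem, and the first-difference coupling are due to Li, Koudas, and Mittal [8]. The index and the counting threshold of the form $8\log T/g^2$ come from Auer, Cesa-Bianchi, and Fischer [2]. Kleinberg, Niculescu-Mizil, and Sharma [7] treat changing sets of available actions. Textbook proofs [14] draw an independent reward sequence for each action in advance, and then apply Hoeffding's inequality [6] with a union bound over counts. Assumption 1 does not provide such independent sequences.

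The form of our potential is not new. Orabona and Pál [12] prove a one-step betting inequality for potentials of the form $\exp(s^2/2n)/\sqrt n$, which they trace to earlier parameter-free algorithms [3, 9, 11]. Lemma A.1 is a variant of that inequality for observations in $[0,1]$. Its normalization is chosen to make the verification short and to match the UCB bonus. Inequality (2) is the standard symmetrization argument for a weak form of Hoeffding's lemma.

The method of mixtures [13] also avoids a union bound over counts. In our notation, Theorem 2.1 of de la Peña, Klass, and Lai [4] yields the sharper moment bound $\mathbb E[\exp(2Z_t^2/(N_t+1))/\sqrt{N_t+1}]\le1$. Abbasi-Yadkori, Pál, and Szepesvári [1] use this method to analyze a modified UCB index. That route builds the whole family of exponential supermartingales and then integrates it against a Gaussian density. Theorem 1 needs neither step. For discounted estimates, Garivier and Moulines [5] and [8] use peeling.

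Our contribution is the resulting short proof. None of the results cited in this section is used as a premise.

## 5 Conclusion

The logarithmic routing guarantee of REWEAVE follows from a one-step inequality for $\exp(s^2/n)/n$ and a deterministic count. Adaptive sampling needs no separate treatment, because an edge's potential changes only when the edge is observed. As in [8], bounding the mismatch term $D_T$ is a separate question that requires coverage assumptions.

## A The Potential

### A.1 One observation

**Lemma A.1 (One-step inequality).** *Let $Y\in[0,1]$ be a random variable and put $\xi=Y-\mathbb E Y$. For all real $s$ and all real $n>0$,*

$$
\mathbb E\,\varphi(s+\xi,n+1)\le\varphi(s,n).
$$

*Proof.* Put $a=s/(n+1)$. We have $\frac{s^2}{n}-\frac{s^2}{n+1}\ge a^2$ and $\frac{\xi^2}{n+1}\le\frac1{n+1}\le\log\frac{n+1}{n}$. Expanding the square therefore gives

$$
\frac{(s+\xi)^2}{n+1}\le\frac{s^2}{n}-a^2+2a\xi+\log\frac{n+1}{n}.
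$$

Equivalently, $\varphi(s+\xi,n+1)\le\varphi(s,n)\exp(2a\xi-a^2)$.

It remains to show that the last factor has mean at most $1$. Let $X=2Y-1\in[-1,1]$, so that $2\xi=X-\mathbb EX$. By Jensen's inequality, the AM–GM inequality, and $\cosh(aX)\le\cosh a\le\exp(a^2/2)$, in that order,

$$
\mathbb E\exp(2a\xi)\le\mathbb E\exp(aX)\cdot\mathbb E\exp(-aX)\le\big(\mathbb E\cosh(aX)\big)^2\le\exp(a^2). \tag{2}
$$

∎

### A.2 Expected potential

**Lemma A.2 (Expected potential).** *For every $t\ge0$, $\mathbb E[\Phi_t]\le3K^\dagger$.*

*Proof.* Since $\Phi_0=3K^\dagger$, it suffices to show that no edge's term increases in expectation on query $t$. Fix $e$, and condition on $\mathcal F_{t-1}$ and $I_t(e)$.

If $e$ is not evaluated, its term is unchanged. If it is evaluated for the first time, its term falls from $3$ to at most $\exp(1)$. Otherwise, apply Lemma A.1 with $s=Z_{t-1}(e)$ and $n=N_{t-1}(e)$. The conditioning fixes these two numbers, and under it $Y_t(e)$ has mean $\mu_t(e)$. ∎

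## B Routing Regret

### B.1 The first difference

The learner and the benchmark collect the same reward on $q_t$ unless $G_t\ne G^\dagger$ or $t$ is a routing error. Both rewards lie in $[0,h]$, so

$$
|\mathrm{Reg}(T)|\le hD_T+h\,\mathbb E[J_T]. \tag{3}
$$

On a routing error $t$, consider the last node of the longest common prefix of the two walks. At least one walk continues from it, so it lies in $V_\circ$. There the two walks have the same improving edges and have taken the same number of steps. Hence both continue, the learner along some $e\in E^\dagger$ and the benchmark along a different $e^\star\in E^\dagger$. The learner's rule and Assumption 2 give

$$
U_t(e^\star)\le U_t(e),
\qquad
\theta(e^\star)-\theta(e)\ge2\kappa+g. \tag{4}
$$

We *charge* the error to $e$.

### B.2 Counting routing errors

**Lemma B.1 (Error count).** *Put $L=8\log T/g^2$. Almost surely,*

$$
J_T\le K^\dagger(1+L)+\sum_{t\le T}\frac{\Phi_{t-1}}{t}.
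$$

*Proof.* The sum is at least the number of queries $t\le T$ with $\Phi_{t-1}>t$. Now take a routing error $t\le T$ with $\Phi_{t-1}\le t$, and let $e,e^\star$ be as in (4). Omit the subscript $t-1$ from $N$, $Z$, and $\widehat Q$. We claim that $N(e)\le L$.

This is clear if $N(e)=0$. Otherwise $U_t(e^\star)\le U_t(e)<\infty$, so each $f\in\{e,e^\star\}$ has $1\le N(f)<t$ and bonus $b(f)=\sqrt{2\log t/N(f)}$. From $\varphi(Z(f),N(f))\le\Phi_{t-1}\le t$ we get

$$
Z(f)^2/N(f)\le\log\big(tN(f)\big)\le2\log t,
$$

that is, $|Z(f)|/N(f)\le b(f)$. The quantity $\widehat Q(f)-Z(f)/N(f)$ is an average of conditional means $\mu_j(f)$, each within $\kappa$ of $\theta(f)$. Hence $|\widehat Q(f)-\theta(f)|\le\kappa+b(f)$, and

$$
\theta(e^\star)-\kappa\le U_t(e^\star)\le U_t(e)\le\theta(e)+\kappa+2b(e).
$$

By (4), $g\le2b(e)$. Thus $N(e)\le8\log t/g^2\le L$, as claimed.

A charged edge is accepted, so its count increases by one. Each of the $K^\dagger$ edges is therefore charged at most $1+L$ times while its count is at most $L$. ∎

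### B.3 Proof of Theorem 1

Take expectations in Lemma B.1, and use Lemma A.2 and $\sum_{t\le T}1/t\le1+\log T$:

$$
\mathbb E[J_T]\le K^\dagger\Big(1+\frac{8\log T}{g^2}\Big)+3K^\dagger(1+\log T).
$$

Substituting in (3) gives the first bound. The second follows from $h\le H$, $K^\dagger\le K$, $g\le1$, and $4\le6\log2$. ∎

## C Discounted Estimation

This appendix is not needed for Theorem 1. It shows that Lemma A.1 also replaces the peeling argument that [8] uses for changing workloads.

Fix an edge and a forgetting factor $\lambda\in(0,1]$. Starting from zero, let

$$
Z_t^\lambda=\lambda Z_{t-1}^\lambda+I_t(Y_t-\mu_t),
\qquad
N_t^\lambda=\lambda N_{t-1}^\lambda+I_t,
$$

where $I_t(Y_t-\mu_t)$ is read as zero when $I_t=0$. We assume only that the observations lie in $[0,1]$.

**Proposition C.1 (Discounted concentration).** *For each fixed $t\ge0$ and $x>0$,*

$$
\Pr\big((Z_t^\lambda)^2>xN_t^\lambda\big)\le(t+1)\exp(1-x).
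$$

*Proof.* For $n\ge0$ we have $\lambda^2/(1+\lambda n)\le\lambda/(1+n)$ and $1+\lambda n\ge(1+n)^\lambda$. Hence

$$
\varphi(\lambda s,1+\lambda n)\le\varphi(s,1+n)^\lambda.
$$

Put $\Psi_t=\varphi(Z_t^\lambda,1+N_t^\lambda)$, so that $\Psi_0=1$. Conditioning as in Lemma A.2 and applying Lemma A.1 gives

$$
\mathbb E[\Psi_t\mid\mathcal F_{t-1}]\le\varphi(\lambda Z_{t-1}^\lambda,1+\lambda N_{t-1}^\lambda)\le(\Psi_{t-1})^\lambda.
$$

Jensen's inequality and induction yield $\mathbb E[\Psi_t]\le1$.

Write $Z=Z_t^\lambda$ and $N=N_t^\lambda$, so that $|Z|\le N\le t$. On the event in the statement, $N>0$ and $Z^2/(1+N)\ge Z^2/N-1>x-1$. Thus $\Psi_t>\exp(x-1)/(t+1)$, and Markov's inequality finishes the proof. ∎

Take $x=8\log(2KT^3)$, and sum over the $K$ candidate edges and over $0\le t<T$. The total failure probability is at most $3KT^2(2KT^3)^{-8}\le T^{-2}$. This is the weighted concentration bound of [8, Appendix C.1]. The proposition concerns a fixed $t$; see Wu [15] for the limits of time-uniform bounds under discounting.
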